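\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The least Shannon and R\'enyi entropies of compound Poisson
distributions with a given intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Poisson distribution has the least entropy among all
compound Poisson distributions with the same intensity $\lambda$ and discrete
non-zero jumps. We prove that this is so for Shannon entropy, and that it is so
for R\'enyi entropy of order $\alpha>0$ and all $\lambda$ if and only if
$\alpha\le2$. For $\alpha>2$ the minimum is attained at the symmetric Skellam
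distribution, provided that $\alpha$ is an integer or $\lambda\le1/e$. The proof
rests on a submodularity inequality for the signs of Bernoulli summands. It also
solves the entropic Littlewood--Offord problem for biased coins when
$0<\alpha\le2$: a sum of independent Bernoulli variables with parameters at most
$1/2$ and non-zero real weights has the least entropy when the weights are equal.

\textbf{Keywords:} Shannon entropy, R\'enyi entropy, compound Poisson
distribution, Skellam distribution, majorization, Littlewood--Offord problem.
\end{abstract}

\section{Introduction}

In models of network traffic, insurance claims and prices, events arrive with
some intensity $\lambda$, and each event changes the observed quantity by a
random amount. The total change then has a compound Poisson distribution.
Braiman, Malyarenko, Mishura and Rudyk \cite{bmmr} proved, by means of
majorization, that Shannon and R\'enyi entropies of the Poisson distribution
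increase with $\lambda$; see also \cite{fmmr}. One may expect these functions of
$\lambda$ to have a wider meaning, namely, to be the least entropies that
\emph{any} jumps of intensity $\lambda$ can produce. We have not found this
question in the literature. The difficulty is that jumps of opposite signs can
cancel, and the answer turns out to depend on the order $\alpha$ of the entropy.
For discrete non-zero jumps we prove that the Poisson distribution is extremal
for all $\lambda$ exactly when $\alpha\le2$. Majorization reduces the question
to the jumps $\pm1$. It can go no further, because all the remaining
distributions have the same entropy of order~2. We compare them by showing that
Shannon entropy of a signed sum of Bernoulli variables with parameters at most
$1/2$ is submodular in the signs, and that the same is true of Tsallis entropy
of any order $0<\alpha\le2$.

Historically, the Poisson distribution is known for \emph{maximising} entropy,
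under constraints on the mean and the shape \cite{har,joh}; compound versions
are given in \cite{jkm}. Lower bounds belong to the circle of the
Littlewood--Offord problem. The theorem of Madiman, Wang and Woo \cite{mww}
reduces weighted Bernoulli sums to signed ones. This reduction was used in
\cite{mmr} for $\alpha\ge2$ and in \cite{mm} for all orders, to obtain bounds in
terms of the variance, which does not depend on the signs. The best signs were
studied for the largest atom ($\alpha=\infty$) in \cite{jk,sin}, and there they
need not be equal. We determine the best signs for $0<\alpha\le2$.

The closest results concern the Shepp--Olkin problems. Hillion and Johnson
proved that Shannon entropy of a Bernoulli sum is jointly concave in the
parameters \cite{hj1} and increases in them on $[0,1/2]$ \cite{hj2}. Wang
\cite{wang} proved that joint concavity holds for $0<\alpha<1$ and fails for
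every $\alpha>1$. For $\alpha\le1$ our inequality for compound Poisson
distributions can also be assembled from \cite{hj1,mww,wang}, see
Remark~\ref{rem:known}, and for $\alpha=2$ it is a standard Fourier estimate.
Neither argument covers $1<\alpha<2$, and the theorems on Bernoulli sums appear
to be new even for Shannon entropy. Telescoping corrections, on which our proof
relies, were used in \cite{hj2,wang}. The critical order 2 is suggested by the
discussion in \cite[Section~4]{hj2} and by the expansion of R\'enyi entropy in
the central limit theorem \cite{bm}, where the squared skewness carries the
factor $2-\alpha$.

Section~2 deals with Bernoulli sums, and Section~3 with compound Poisson
distributions. Section~4 collects some further inequalities, and Section~5 gives
a numerical illustration. Two facts on majorization are placed in the Appendix.

\section{Entropies of Bernoulli sums as functions of the signs of the summands}

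For a discrete real random variable $X$, its R\'enyi entropy of order
$\alpha>0$, $\alpha\neq1$, and its Shannon entropy are
\[
H_\alpha(X)=\frac1{1-\alpha}\log\sum_xP\{X=x\}^\alpha,\qquad
H_1(X)=-\sum_xP\{X=x\}\log P\{X=x\}.
\]
The value $+\infty$ is allowed. To treat all orders together, put
\[
\Phi(u)=\frac{u^\alpha}{\alpha(\alpha-1)}\quad(\alpha\ne1),\qquad
\Phi(u)=u\log u\quad(\alpha=1),
\]
and $\Psi(X)=\sum_x\Phi(P\{X=x\})$. Then $\Phi(0)=0$, $\Phi''(u)=u^{\alpha-2}$,
and $H_\alpha(X)$ is a strictly decreasing function of $\Psi(X)$. Up to a
positive factor and an additive constant, $-\Psi$ is Tsallis entropy. The value
$\Psi(X)$ does not change when $X$ is shifted or multiplied by a non-zero number.

Adding two Bernoulli variables to an integer-valued variable mixes three
consecutive probabilities. For $x,y,z\ge0$ and $\sigma,\tau\in[-1,1]$ we
therefore consider the convex combination
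\begin{equation}\label{ell}
\begin{split}
\ell=\ell(\sigma,\tau)&=\frac{(1+\sigma)(1+\tau)}4\,x+\frac{1-\sigma\tau}2\,y
+\frac{(1-\sigma)(1-\tau)}4\,z\\
&=A+B(\sigma+\tau)+C\sigma\tau,
\end{split}
\end{equation}
where $A=(x+2y+z)/4$, $B=(x-z)/4$, $C=(x-2y+z)/4$. Put
\[
D=B^2-AC=\frac{y^2-xz}4 .
\]
The function $\ell$ is affine in each of $\sigma,\tau$, and
\begin{equation}\label{der}
\partial_\sigma\ell\cdot\partial_\tau\ell=D+C\ell,\qquad
\partial_\sigma\partial_\tau\ell=C.
\end{equation}
For a function $g(\sigma,\tau)$ and $s,t\in[0,1]$ write
\[
\Delta_{s,t}\,g=g(s,t)+g(-s,-t)-g(s,-t)-g(-s,t).
\]

\begin{lemma}\label{negative}
If $x,y,z>0$ and $y^2\ge xz$, then $\Delta_{s,t}\,\ell^{-\gamma}\ge0$ for all
$\gamma\ge0$ and $s,t\in[0,1]$.
\end{lemma}

\begin{proof}
We have $|B|-C=(y-\min\{x,z\})/2\ge0$. Hence, by \eqref{ell},
\begin{multline*}
\min\{\ell(s,-t),\ell(-s,t)\}-\min\{\ell(s,t),\ell(-s,-t)\}\\
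=2|B|\min\{s,t\}-2Cst\ge0.
\end{multline*}
Moreover,
\[
\ell(s,-t)\ell(-s,t)-\ell(s,t)\ell(-s,-t)=4stD\ge0.
\]
Let $u_1\ge u_2$ be the values of $\ell^{-\gamma}$ at $\pm(s,t)$, and let
$v_1\ge v_2$ be its values at $\pm(s,-t)$. We have shown that $u_1\ge v_1$ and
$u_1u_2\ge v_1v_2$. Therefore
\[
u_1+u_2-v_1-v_2\ge u_1+\frac{v_1v_2}{u_1}-v_1-v_2
=\frac{(u_1-v_1)(u_1-v_2)}{u_1}\ge0.\qedhere
\]
\end{proof}

The quantity that we need is $K_{s,t}(x,y,z)=\Delta_{s,t}\,\Phi(\ell)$. It may be
negative, but the next lemma bounds it from below by a telescoping term.

\begin{lemma}\label{three}
Let $0<\alpha\le2$ and $s,t\in(0,1)$. There is a continuous function $W$ on
$[0,\infty)^2$ such that
\begin{equation}\label{local}
K_{s,t}(x,y,z)\ge W(x,y)-W(y,z)
\end{equation}
for all $x,y,z\ge0$ with $y^2\ge xz$.
\end{lemma}

\begin{proof}
Every admissible triple is a limit of admissible triples with positive entries,
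so it suffices to check \eqref{local} for $x,y,z>0$. For $s\in[0,1]$ put
\[
w_s(x,y)=\Phi\Bigl(\frac{1+s}2x+\frac{1-s}2y\Bigr)
-\Phi\Bigl(\frac{1-s}2x+\frac{1+s}2y\Bigr).
\]

\emph{Case $1\le\alpha\le2$.} Take $W=sw_t+tw_s-stw_1$. By \eqref{ell},
$K_{1,t}=K_{t,1}=w_t(x,y)-w_t(y,z)$ for all $t\in[0,1]$. Thus \eqref{local} means
that
\begin{equation}\label{green}
K_{s,t}-sK_{1,t}-tK_{s,1}+stK_{1,1}\ge0.
\end{equation}
If $h\in C^2[0,1]$ and $h(0)=0$, then
$h(s)-sh(1)=-\int_0^1\Gamma(s,\sigma)h''(\sigma)\,d\sigma$, where
$\Gamma(s,\sigma)=\min\{s,\sigma\}-s\sigma\ge0$. Since
$K_{0,\tau}=K_{\sigma,0}=0$, this formula applies in both variables, and the
left-hand side of \eqref{green} equals
\[
\int_0^1\!\!\int_0^1\Gamma(s,\sigma)\Gamma(t,\tau)\,
\Delta_{\sigma,\tau}J\,d\sigma\,d\tau,
\qquad\text{where } J=\partial_\sigma^2\partial_\tau^2\,\Phi(\ell).
\]
It remains to show that $\Delta_{\sigma,\tau}J\ge0$. By \eqref{der},
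\begin{align*}
J&=2C^2\Phi''(\ell)+4C(D+C\ell)\Phi'''(\ell)+(D+C\ell)^2\Phi^{(4)}(\ell)\\
&=(2-\alpha)(3-\alpha)D^2\ell^{\alpha-4}
-2(\alpha-1)(2-\alpha)DC\ell^{\alpha-3}+\alpha(\alpha-1)C^2\ell^{\alpha-2}.
\end{align*}
The numbers $C$ and $D\ge0$ do not depend on $\sigma,\tau$. If $C\le0$, then $J$
is a combination of non-positive powers of $\ell$ with non-negative
coefficients, and Lemma~\ref{negative} applies.

Let $C>0$, and put $E=C\ell>0$. By \eqref{der},
$\partial_\sigma\partial_\tau\ell^{-\gamma}
=\gamma\ell^{-\gamma-2}\bigl((\gamma+1)D+\gamma E\bigr)$. Applying this to the
three terms of $J$, we find
\[
\partial_\sigma\partial_\tau J=(2-\alpha)\ell^{\alpha-6}
\bigl[(3-\alpha)(4-\alpha)(5-\alpha)D^3+(2-\alpha)EQ\bigr],
\]
where
\[
Q=3(3-\alpha)(4-\alpha)D^2-3(\alpha-1)(3-\alpha)DE+\alpha(\alpha-1)E^2 .
\]
The discriminant of this quadratic form is
\[
(\alpha-1)(3-\alpha)\bigl[9(\alpha-1)(3-\alpha)-12\alpha(4-\alpha)\bigr]\le0,
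\]
so $Q\ge0$ and $\partial_\sigma\partial_\tau J\ge0$ on $[-1,1]^2$. Since
$\Delta_{\sigma,\tau}J$ is the integral of this derivative over
$[-\sigma,\sigma]\times[-\tau,\tau]$, it is non-negative.

\emph{Case $0<\alpha<1$.} Here we take $W=w_sw_t/w_1$. A correction of a similar
shape is used in \cite{wang}. Let $\varphi(u)=(1+u)^\alpha-(1-u)^\alpha$. Then
\[
\rho_s:=\frac{w_s(x,y)}{w_1(x,y)}=\frac{\varphi(su)}{\varphi(u)},
\qquad u=\frac{x-y}{x+y}.
\]
With the value $s$ at $u=0$, this is an even function of $u$, continuous on
$[-1,1]$ and smooth on $(-1,1)$. Hence $W=w_1\rho_s\rho_t$ is smooth on
$(0,\infty)^2$, homogeneous of degree $\alpha$, and continuous on $[0,\infty)^2$
with $W(0,0)=0$.

All coefficients of the series
$\varphi(u)=2\sum_{j\ge0}\binom{\alpha}{2j+1}u^{2j+1}$ are positive. Therefore
$\log\varphi$ is a convex function of $\log u$, that is,
$u\varphi'(u)/\varphi(u)$ increases on $(0,1)$. It follows that $\rho_s$
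decreases in $|u|$, and so does $\rho_t$.

By homogeneity we may assume that $y=1$. We regard $w_s=w_s(x,1)$ and $\rho_s$ as
functions of $x$, and denote their derivatives in $x$ by primes. We have just
seen that $\rho_s'\rho_t'\ge0$. Our aim is to prove that
\[
R(x,z):=K_{s,t}(x,1,z)-W(x,1)+W(1,z)\ge0\qquad\text{for } xz\le1.
\]

First consider the curve $z=1/x$. On it $\ell(\sigma,\tau)=m_\sigma m_\tau/x$,
where $m_\sigma=\frac{1+\sigma}2x+\frac{1-\sigma}2$. Both $\Phi$ and $\Phi'$ are
multiples of powers, so
\[
\Phi(\ell)=\frac{\Phi(m_\sigma)\Phi(m_\tau)}{\Phi(x)},\qquad
\Phi'(\ell)=\frac{\Phi'(m_\sigma)\Phi'(m_\tau)}{\Phi'(x)} .
\]
The coefficient of $x$ in \eqref{ell} is $m_\sigma'm_\tau'$. Consequently,
\[
K_{s,t}(x,1,1/x)=\frac{w_sw_t}{\Phi(x)},\qquad
(\partial_xK_{s,t})(x,1,1/x)=\frac{w_s'w_t'}{\Phi'(x)} .
\]
Next, $W(1,1/x)=x^{-\alpha}W(x,1)$ and $1-x^{-\alpha}=w_1/\Phi(x)$, whence
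$R(x,1/x)=0$. Since $w_1'=\Phi'(x)<0$, we also get
\[
(\partial_xR)(x,1/x)=\frac{(w_1\rho_s)'(w_1\rho_t)'}{w_1'}-(w_1\rho_s\rho_t)'
=\frac{w_1^2}{w_1'}\,\rho_s'\rho_t'\le0 .
\]

Now let $xz\le1$. The product of the coefficients of $x$ and $z$ in \eqref{ell}
is the same at all four points $(\pm s,\pm t)$. Hence, by Lemma~\ref{negative},
\[
\partial_x\partial_zR=\frac{(1-s^2)(1-t^2)}{16}\,\Delta_{s,t}\,\ell^{\alpha-2}\ge0 .
\]
Thus $(\partial_xR)(x,z)\le(\partial_xR)(x,1/x)\le0$ in the whole region
$xz\le1$, and so $R(x,z)\ge R(1/z,z)=0$.
\end{proof}

Recall that an integer-valued variable $Z$ is log-concave if its support is an
interval and the numbers $f_k=P\{Z=k\}$ satisfy $f_k^2\ge f_{k-1}f_{k+1}$. Sums
of independent Bernoulli variables are log-concave.

\begin{theorem}\label{signs}
Let $Z$ be a log-concave variable with finite support, and let $\beta_1,\beta_2$
be Bernoulli variables with parameters $p_1,p_2\in(0,1/2]$, all three being
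independent. Then for $0<\alpha\le2$
\[
\Psi(Z+\beta_1+\beta_2)+\Psi(Z-\beta_1-\beta_2)\ge
\Psi(Z+\beta_1-\beta_2)+\Psi(Z-\beta_1+\beta_2).
\]
\end{theorem}

\begin{proof}
For $(x,y,z)=(f_{k-1},f_k,f_{k+1})$, the number $\ell(\sigma,\tau)$ is the
probability that $Z$ plus two independent Bernoulli variables with parameters
$\frac{1+\sigma}2$ and $\frac{1+\tau}2$ equals $k+1$. Put $s=1-2p_1$ and
$t=1-2p_2$. The values $\sigma=-s$ and $\sigma=s$ correspond to $\beta_1$ and
$1-\beta_1$, and similarly for $\tau$. So the difference between the two sides
of the inequality is $\sum_kK_{s,t}(f_{k-1},f_k,f_{k+1})$. It vanishes if $st=0$.
Otherwise, by Lemma~\ref{three}, it is at least
$\sum_k\bigl(W(f_{k-1},f_k)-W(f_k,f_{k+1})\bigr)=0$.
\end{proof}

\begin{theorem}\label{LO}
Let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables with parameters
$p_1,\dots,p_n\in(0,1/2]$. For all non-zero real $v_1,\dots,v_n$ and
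$0<\alpha\le2$,
\[
H_\alpha(v_1\beta_1+\dots+v_n\beta_n)\ge H_\alpha(\beta_1+\dots+\beta_n).
\]
\end{theorem}

\begin{proof}
For $I\subset\{1,\dots,n\}$ put
\begin{equation}\label{F}
F(I)=\Psi\Bigl(\sum_{i\notin I}\beta_i-\sum_{i\in I}\beta_i\Bigr).
\end{equation}
Take distinct $i,j\notin I$ and apply Theorem~\ref{signs}, with $Z$ equal to the
signed sum of the other $n-2$ variables. This gives
\begin{equation}\label{super}
F(I\cup\{i,j\})-F(I\cup\{j\})\ge F(I\cup\{i\})-F(I).
\end{equation}
So the increment of $F$ caused by adding a new element grows with the set. Adding
the elements of $I$ one at a time to $\varnothing$ and to the complement $I^c$,
we obtain
\[
F(I)-F(\varnothing)\le F(\{1,\dots,n\})-F(I^c).
\]
By the symmetry $\Psi(-X)=\Psi(X)$, the right-hand side equals
$F(\varnothing)-F(I)$. Hence $F(I)\le F(\varnothing)$. Finally,
$\Psi(\sum v_i\beta_i)\le F(\{i:v_i<0\})$ by Lemmas~\ref{karamata}
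and~\ref{sperner}.
\end{proof}

\begin{remark}
A variable $\beta_i$ with $p_i>1/2$ can be replaced by $1-\beta_i$. Thus, for
arbitrary $p_i\in(0,1)$ and $0<\alpha\le2$, the entropy is least when $v_i=1$ for
$p_i\le1/2$ and $v_i=-1$ for $p_i>1/2$.
\end{remark}

\section{Entropies of compound Poisson distributions with a given intensity
$\lambda$}

Fix $\lambda>0$, and let $\xi_\lambda$ have the Poisson distribution with
parameter $\lambda$. Throughout this section
\begin{equation}\label{X}
X=\sum_{j=1}^{\xi_\lambda}V_j,
\end{equation}
where $V,V_1,V_2,\dots$ are independent identically distributed discrete real
variables, independent of $\xi_\lambda$, and $P\{V=0\}=0$.

The jumps $\pm1$ lead to Skellam distributions. For $0\le b\le\lambda$ put
$a=\lambda-b$ and $Y_b=\xi_a-\xi_b'$, where the two Poisson variables are
independent. Thus $Y_0=\xi_\lambda$, and $Y_{\lambda/2}$ is symmetric. The
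probabilities $f_k=P\{Y_b=k\}$ are given, for $k\ge0$, by
\begin{equation}\label{skellam}
f_k=e^{-\lambda}\frac{a^k}{k!}g_k(ab),\quad
f_{-k}=e^{-\lambda}\frac{b^k}{k!}g_k(ab),\quad
g_k(w)=\sum_{j=0}^\infty\frac{k!\,w^j}{j!\,(k+j)!},
\end{equation}
and the characteristic function of $Y_b$ is
\begin{equation}\label{char}
\exp\{-\lambda(1-\cos\theta)+i(a-b)\sin\theta\}.
\end{equation}
Its modulus does not depend on $b$. Hence, by Parseval's identity,
$H_2(Y_b)=H_2(\xi_\lambda)$ for all $b$.

\begin{lemma}\label{reduce}
Let $b=\lambda P\{V<0\}$. For every $\alpha>0$ we have
$H_\alpha(X)\ge H_\alpha(Y_b)$, with equality if and only if $|V|$ is constant.
\end{lemma}

\begin{proof}
Let $v_1,v_2,\dots$ be the atoms of $V$, and put $\lambda_i=\lambda P\{V=v_i\}$.
We may assume that $X=\sum_iv_iN_i$ and $Y_b=\sum_i\operatorname{sign}(v_i)N_i$,
where $N_i$ are independent Poisson variables with parameters $\lambda_i$.
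Replace each $N_i$ by a binomial variable with $\lfloor n\lambda_i\rfloor$ trials
and success probability $1/n$. Both sums become finite weighted Bernoulli sums,
and by Lemma~\ref{sperner} the first is majorized by the second. By the usual
coupling of Bernoulli and Poisson variables, the replacement changes each
distribution in total variation by at most
\[
\sum_i\Bigl(\frac{\lambda_i}n+\min\Bigl\{\lambda_i,\frac1n\Bigr\}\Bigr)\to0,
\qquad n\to\infty .
\]
The sum of the $k$ largest atoms is continuous in total variation. Hence
$X\prec Y_b$, and the inequality follows from Lemma~\ref{karamata}.

If $|V|$ is constant, then $X$ is a multiple of $Y_b$, and equality holds.
Suppose that $|V|$ is not constant. By Jensen's inequality,
\[
\bigl|\mathsf Ee^{i\theta X}\bigr|^2
=\exp\Bigl\{-2\sum_j\lambda_j(1-\cos v_j\theta)\Bigr\}
\le\sum_j\frac{\lambda_j}\lambda\,e^{-2\lambda(1-\cos v_j\theta)},
\]
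and the inequality is strict for some $\theta$. Both sides are uniformly almost
periodic functions of $\theta$, so their mean values over $\mathbb R$ satisfy the
strict inequality. These mean values are $\sum_xP\{X=x\}^2$ and $\sum_kf_k^2$.
Thus $H_2(X)\ne H_2(Y_b)$, and Lemma~\ref{karamata} gives
$H_\alpha(X)>H_\alpha(Y_b)$ for all $\alpha>0$.
\end{proof}

\begin{lemma}\label{convex}
Let $0<\alpha<2$. The function $G(b)=\Psi(Y_b)$ is convex on $[0,\lambda]$, and
$G(b)<G(0)=G(\lambda)$ for $0<b<\lambda$.
\end{lemma}

\begin{proof}
Take $n\ge2\lambda$ and $p_1=\dots=p_n=\lambda/n$ in \eqref{F}. Then $F(I)$
depends only on $j=|I|$, and we denote it by $F_n(j)$. By \eqref{super}, this
sequence is convex in $j$. If $j_n/n\to b/\lambda$, the corresponding signed sums
converge in distribution to $Y_b$. Each of them takes a value $k$ with
probability at most $\binom n{|k|}(\lambda/n)^{|k|}\le\lambda^{|k|}/|k|!$. Since
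$|\Phi(u)|\le\mathrm{const}\cdot u^{\alpha/2}$ on $[0,1]$, dominated convergence
gives $F_n(j_n)\to G(b)$. Hence $G$ is convex on $[0,\lambda]$.

Clearly, $G(0)=G(\lambda)$, so it remains to show that $G$ is not constant. Write
$G=G_++G_-$, where $G_+=\sum_{k\ge0}\Phi(f_k)$ and $G_-=\sum_{k\ge1}\Phi(f_{-k})$.
We have $|g_k(w)-1|\le e^{|w|}-1$ for all $k$ and all complex $w$. By
\eqref{skellam}, the terms of $G_+$ are therefore holomorphic in a common disc
around $b=0$, and their series converges uniformly there. If $G$ were constant,
$G_-$ would also extend holomorphically to this disc. However, \eqref{skellam}
shows that $G_-(b)\sim\Phi(e^{-\lambda}b)$ as $b\downarrow0$. So $G_-$ is
equivalent to a non-zero multiple of $b\log b$, or of $b^\alpha$ with non-integer
$\alpha$. This is impossible for a holomorphic function.
\end{proof}

\begin{theorem}\label{main}
For every $\lambda>0$, every variable $X$ of the form \eqref{X} and every
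$0<\alpha\le2$,
\[
H_\alpha(X)\ge H_\alpha(\xi_\lambda).
\]
For $\alpha<2$ equality holds if and only if $V$ is constant. For $\alpha=2$ it
holds if and only if $|V|$ is constant.
\end{theorem}

\begin{proof}
For $\alpha<2$, Lemma~\ref{convex} gives $H_\alpha(Y_b)\ge H_\alpha(\xi_\lambda)$,
with equality only for $b=0$ and $b=\lambda$. For $\alpha=2$ equality holds for
all $b$. It remains to apply Lemma~\ref{reduce}.
\end{proof}

\begin{remark}\label{rem:known}
Up to a shift, $Y_b$ is a limit of sums of $n$ Bernoulli variables with parameter
$a/n$ and $n$ with parameter $1-b/n$. These parameters are affine in $b$. So for
$\alpha\le1$ the convexity of $G$ also follows from the joint concavity theorems
of \cite{hj1,wang}. For $1<\alpha<2$ joint concavity is false \cite{wang}, while
$G$ remains convex.
\end{remark}

\begin{remark}
The function $H_\alpha(\xi_\lambda)$ strictly increases in $\lambda$ \cite{bmmr}.
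Theorem~\ref{main} therefore bounds the intensity by the entropy, whatever the
discrete jumps are: if $H_\alpha(X)\le H_\alpha(\xi_\mu)$ for some
$0<\alpha\le2$, then $\lambda\le\mu$.
\end{remark}

We now show that the bound $\alpha\le2$ cannot be improved. For $\alpha>2$ put
\[
\lambda_*(\alpha)=(\alpha-1)^{-1/(\alpha-2)} .
\]
Since $\log(\alpha-1)<\alpha-2$, we have $1/e<\lambda_*(\alpha)<1$.

\begin{theorem}\label{above}
Let $\alpha>2$, and assume that $\alpha$ is an integer or that
$\lambda\le\lambda_*(\alpha)$. Then every variable $X$ of the form \eqref{X}
satisfies
\[
H_\alpha(X)\ge H_\alpha(Y_{\lambda/2}),
\]
with equality if and only if $P\{V=v\}=P\{V=-v\}=1/2$ for some $v>0$. In
particular, $H_\alpha(\xi_\lambda)>H_\alpha(Y_{\lambda/2})$ under these
assumptions.
\end{theorem}

\begin{proof}
By Lemma~\ref{reduce}, it suffices to show that $\sum_kf_k^\alpha$ attains its
maximum over $b\in[0,\lambda]$ only at $b=\lambda/2$.

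For an integer $\alpha=n\ge3$ we use the standard Fourier argument. With
$\theta_n=-\theta_1-\dots-\theta_{n-1}$, formula \eqref{char} gives
\[
\sum_kf_k^n=\int_{[-\pi,\pi]^{n-1}}e^{-\lambda\sum_{j=1}^n(1-\cos\theta_j)}
\cos\Bigl((a-b)\sum_{j=1}^n\sin\theta_j\Bigr)
\frac{d\theta_1\cdots d\theta_{n-1}}{(2\pi)^{n-1}} .
\]
For $n\ge3$ the sum of the sines is not constant, so the integral is maximal only
for $a=b$.

Now let $\lambda\le\lambda_*(\alpha)$ and $0<b<\lambda/2$. Put $q=b/a\in(0,1)$
and $r_k=f_{k+1}/f_k$ for $k\ge0$. By \eqref{skellam}, $f_{-k}=q^kf_k$ and
$0<r_k\le a/(k+1)\le\lambda_*(\alpha)$. By \eqref{char},
$df_k/db=f_{k+1}-f_{k-1}$, and the bound $f_k\le\lambda^{|k|}/|k|!$ allows us to
differentiate term by term. With $h(r)=r-r^{\alpha-1}$ we get
\begin{align*}
\frac d{db}\sum_{k\in\mathbb Z}f_k^\alpha
&=\alpha\sum_{k\in\mathbb Z}\bigl(f_k^{\alpha-1}f_{k+1}-f_kf_{k+1}^{\alpha-1}\bigr)\\
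&=\alpha\sum_{k=0}^\infty f_k^\alpha\bigl(h(r_k)-q^{\alpha k}h(qr_k)\bigr),
\end{align*}
where the terms with indices $k$ and $-k-1$ have been paired. The function $h$ is
positive and strictly increasing on $(0,\lambda_*(\alpha)]$, so every term of the
last series is positive. Thus $\sum_kf_k^\alpha$ strictly increases on
$[0,\lambda/2]$. The symmetry $b\mapsto\lambda-b$ completes the proof.
\end{proof}

\begin{remark}
We expect Theorem~\ref{above} to hold also for non-integer $\alpha>2$ and
$\lambda>\lambda_*(\alpha)$, but we have not proved this.
\end{remark}

\begin{remark}
Theorems~\ref{LO}--\ref{above} extend to weights and discrete jumps in
$\mathbb R^d\setminus\{0\}$, the condition that $|V|$ is constant being read as
$V\in\{v,-v\}$. Indeed, the values generate a countable group, and almost every
linear functional is injective on it.
\end{remark}

\section{By-product inequalities}

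Theorem~\ref{LO} gives a sharp entropy bound of Kolmogorov--Rogozin type for
summands with arbitrary discrete distributions. The passage to two-point
distributions is the known extreme point argument, see \cite[Section~4]{mmr}.

\begin{lemma}\label{atoms}
Let $X_1,\dots,X_n$ be independent discrete real variables such that
$\max_xP\{X_i=x\}\le1-p_i$, where $p_i\in(0,1/2]$. Let $\beta_i$ be as in
Theorem~\ref{LO}. Then for $0<\alpha\le2$
\[
H_\alpha(X_1+\dots+X_n)\ge H_\alpha(\beta_1+\dots+\beta_n).
\]
\end{lemma}

\begin{proof}
We use the functional $T=\Phi'(1)-\Psi$ from \eqref{T}, which is concave in the
distribution. Suppose first that all supports are finite. The vector of
probabilities of $X_i$ is majorized by $(1-p_i,p_i,0,\dots,0)$, so it is a convex
combination of permutations of that vector \cite{moa}. The distribution of
$\sum X_i$ is therefore a mixture of distributions of variables
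$c+\sum v_i\beta_i$ with $v_i\neq0$. Concavity and Theorem~\ref{LO} give
$T(\sum X_i)\ge T(\sum\beta_i)$.

In general, take $0<\delta<\min_ip_i$, and let $X_i'$ be $X_i$ conditioned on a
finite set of probability at least $1-\delta$. The atoms of $X_i'$ do not exceed
$(1-p_i)/(1-\delta)$, and \eqref{T} shows that
$T(\sum X_i)\ge(1-\delta)^nT(\sum X_i')$. It remains to apply the first case to
the independent variables $X_i'$ and let $\delta\to0$.
\end{proof}

Lemma~\ref{convex} also yields inequalities for the series
$\sum_k(\lambda^k/k!)^\alpha$ studied in \cite{bmmr}. Below $I_k$ is the modified
Bessel function of the first kind.

\begin{lemma}
For $x>0$, $y\in\mathbb R$ and $0<\alpha<1$,
\begin{equation}\label{bessel}
\sum_{k\in\mathbb Z}\bigl(e^{ky}I_k(x)\bigr)^\alpha>
\sum_{k=0}^\infty\Bigl(\frac{(x\cosh y)^k}{k!}\Bigr)^\alpha,
\end{equation}
and for $1<\alpha<2$ the inequality is reversed. Moreover, for $\lambda>0$ and
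$1<\alpha<2$,
\begin{equation}\label{series}
\sum_{k=0}^\infty\frac\lambda{k+1}\Bigl(\frac{\lambda^k}{k!}\Bigr)^\alpha<
\sum_{k=0}^\infty\frac k\lambda\Bigl(\frac{\lambda^k}{k!}\Bigr)^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
For $a=xe^y/2$ and $b=xe^{-y}/2$ we have $\lambda=x\cosh y$ and
$f_k=e^{-\lambda}e^{ky}I_k(x)$. So \eqref{bessel} and its reverse restate the
inequality $G(b)<G(0)$. For $1<\alpha<2$ the derivative
\[
G'(b)=\frac1{\alpha-1}\sum_kf_k^{\alpha-1}(f_{k+1}-f_{k-1})
\]
is continuous on $[0,\lambda]$. Lemma~\ref{convex} gives $G'(0)<0$, which is
\eqref{series}.
\end{proof}

\begin{remark}
At $\alpha=1$ and $\alpha=2$ the two sides of \eqref{bessel} are equal, by the
generating function and by Graf's addition formula, respectively. Inequality
\eqref{series} complements \cite[Lemma~2]{bmmr}, where its right-hand side is
bounded from above by $\sum_k(\lambda^k/k!)^\alpha$.
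\end{remark}

\section{Numerical support of results}

The table shows $H_\alpha(Y_b)$ for $\lambda=1$, calculated from \eqref{skellam}
with natural logarithms. These values are not used in the proofs.

\begin{center}
\begin{tabular}{l|ccccc}
 & $\alpha=1/2$ & $\alpha=1$ & $\alpha=3/2$ & $\alpha=2$ & $\alpha=3$\\ \hline
$b=0$ (Poisson)     & 1.488 & 1.305 & 1.223 & 1.176 & 1.122\\
$b=1/4$             & 1.659 & 1.389 & 1.257 & 1.176 & 1.080\\
$b=1/2$ (symmetric) & 1.677 & 1.403 & 1.265 & 1.176 & 1.063
\end{tabular}
\end{center}

The Poisson distribution gives the least value in the first three columns, in
agreement with Theorem~\ref{main}. The values coincide at $\alpha=2$. At
$\alpha=3$ the symmetric distribution gives the least value, in agreement with
Theorem~\ref{above}.

\appendix
\section{Appendix}

For a discrete variable $X$, let $M_k(X)$ be the sum of its $k$ largest atoms,
with $M_0(X)=0$. We say that $X$ is majorized by $Y$, and write $X\prec Y$, if
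$M_k(X)\le M_k(Y)$ for all $k$. The first lemma is a form of Karamata's
inequality \cite{moa} for countably many atoms.

\begin{alemma}\label{karamata}
If $X\prec Y$, then $\Psi(X)\le\Psi(Y)$, that is, $H_\alpha(X)\ge H_\alpha(Y)$,
for every $\alpha>0$. The inequality is strict if $H_\alpha(Y)<\infty$ and
$H_2(X)\ne H_2(Y)$.
\end{alemma}

\begin{proof}
For $0\le p\le1$ we have
$\Phi(p)=\Phi'(1)p-\int_0^1\min\{p,u\}u^{\alpha-2}\,du$. Summing over the atoms,
we obtain
\begin{equation}\label{T}
T(X):=\Phi'(1)-\Psi(X)=\int_0^1\mu_X(u)u^{\alpha-2}\,du,
\end{equation}
where
\[
\mu_X(u)=\sum_x\min\{P\{X=x\},u\}=1-\max_{k\ge0}\bigl(M_k(X)-ku\bigr),\qquad u>0.
\]
Thus $X\prec Y$ implies $\mu_X\ge\mu_Y$, which proves the inequality. If
$H_2(X)\ne H_2(Y)$, then the continuous functions $\mu_X$ and $\mu_Y$ are
different, by \eqref{T} with $\alpha=2$. Then $T(X)>T(Y)$ whenever
$T(Y)<\infty$.
\end{proof}

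\begin{alemma}[\cite{mww}; see also \cite{mmr,mm}]\label{sperner}
For independent Bernoulli variables $\beta_1,\dots,\beta_n$ and non-zero real
$v_1,\dots,v_n$,
\[
\sum_{i=1}^nv_i\beta_i\prec\sum_{i=1}^n\operatorname{sign}(v_i)\beta_i .
\]
\end{alemma}

\begin{proof}
For an integer-valued variable $U$ with finite support, let $U^\#$ be obtained by
moving its atoms, in their natural order, to $0,1,2,\dots$. Theorem~1.4 of
\cite{mww} states that $\sum U_i\prec\sum U_i^\#$, with independent summands on
both sides, provided that all $U_i^\#$ are log-concave. For an integer $v_i$, the
variable $(v_i\beta_i)^\#$ is a shift of $\operatorname{sign}(v_i)\beta_i$. This
proves the lemma for integer weights.

For real weights, choose a basis of their linear span over $\mathbb Q$, and send
each basis element to a nearby rational number. This defines a $\mathbb Q$-linear
map $L$, which preserves the signs of all $v_i$ if the approximation is close
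enough. After multiplying $L$ by a positive integer, all $L(v_i)$ are integers.
A map can only merge atoms, so $\sum v_i\beta_i\prec\sum L(v_i)\beta_i$, and the
integer case applies.
\end{proof}

\end{document}
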